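# The Worst Stationary Point of the Thomson Problem with Many Electrons is the Regular Polygon

Claude

*Autonomous unpublished manuscript*

**Abstract** Direct search methods guarantee first-order stationarity. This paper determines exactly what that guarantee is worth on the Thomson problem with \(p\) electrons, when \(p\) is large. The regular polygon on a great circle has a higher energy than any other stationary configuration. The result holds on spheres of any dimension and for every Riesz exponent \(s\ge1\), once \(p\) exceeds a threshold that depends only on \(s\) and is not computed here. A stability estimate is also proved. As a consequence, the worst limit of the non-monotone algorithm of García-Palomares, García-Urrea and Rodríguez-Hernández, over all initial data and all orthonormal tangent search directions, exceeds the minimum Coulomb energy by the factor \((\log p)/\pi+O(1)\). The proof rests on an exact identity for the energy of a stationary configuration.

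**Keywords** Derivative free · Thomson problem · Stationary points · Riesz energy · Worst case

## 1 Introduction

We study the stationary points of the problem

\[
\text{(TP)}\qquad \min\ E(x)=\sum_{1\le i<j\le p}\|x_i-x_j\|^{-s},\qquad x_i\in\mathbb R^n,\quad \|x_i\|=1 .
\]

The Thomson problem is the case \(n=3\), \(s=1\). The following assumption is in force everywhere.

**Assumption A0:** \(s\ge1\), \(n\ge3\), \(p\ge3\), and the electrons \(x_1,\dots,x_p\) are distinct.

García-Palomares, García-Urrea and Rodríguez-Hernández [9] use the Thomson problem as the largest test of their derivative-free algorithm. Their convergence theory concerns first-order stationarity, and their runs end within 3% of the best known energy. We ask how close to the minimum a stationary point must be.

An obvious bad stationary point is the regular \(p\)-gon on a great circle. Its energy is

\[
E_p^\circ=\frac p2\sum_{k=1}^{p-1}\Big(2\sin\frac{\pi k}{p}\Big)^{-s}. \tag{1}
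\]

The difficulty is to show that nothing is worse, since \(E\) is unbounded above and its stationary points have not been classified. We prove that, for all sufficiently large \(p\), every stationary point satisfies \(E\le E_p^\circ\), with equality only for the polygon.

Exact results on the Thomson problem have mostly dealt with its lowest stationary value. That value is known for finitely many \(p\); see [10] for a recent case and further references. In general it equals \(p^2/2+O(p^{3/2})\) [5, 12]. Local minima and other stationary states have been explored numerically [2, 3]. On the circle the polygon is the *best* configuration, by a convexity argument that goes back to Fejes Tóth [8], and the expansion of (1) is given in [6]. We know of no earlier result that determines the highest stationary value, even in order of magnitude.

Some ingredients have antecedents. Our test direction is a discrete version of the one behind the monotonicity formula for stationary geodesic networks [1]. Symmetrizing over triples recalls Melnikov's curvature identity [11]. The squares attached to each electron are of the kind used in three-point bounds [4, 7], although those bound the energy from below.

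Section 2 writes \(E_p^\circ-E\) as a sum over electrons plus a sum over triples. Section 3 estimates both sums, and Section 4 proves the main theorem. Section 5 returns to the algorithm of [9], and Section 6 lists what remains open.

We write \(U\lesssim V\) if \(U\le KV\) for a constant \(K\) that depends only on \(s\). We write \(U\asymp V\) if also \(V\lesssim U\).

## 2 An identity for the energy

Let \(\theta_{ij}\in(0,\pi]\) be the angle between \(x_i\) and \(x_j\). Then \(E=\sum_{i<j}h(\theta_{ij})\), where

\[
h(\theta)=\Big(2\sin\frac\theta2\Big)^{-s},\qquad F(\theta):=-h'(\theta)=\frac s2\,h(\theta)\cot\frac\theta2 .
\]

The function \(h(\pi-\phi)=2^{-s}\exp(-s\log\cos(\phi/2))\) has nonnegative Taylor coefficients in \(\phi\). Hence \(h''\) is positive, nonincreasing and convex on \((0,\pi]\). Moreover, \(F\) is decreasing, \(F(\pi)=0\), and

\[
\theta F(\theta)\le s\,h(\theta),\qquad F(\theta)\asymp\theta^{-s-1}\quad\text{for }\theta\le 2\pi/3. \tag{2}
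\]

### 2.1 One feasible direction for each electron

Let \(e_{ij}\) be the unit tangent vector at \(x_i\) that points toward \(x_j\). If \(\theta_{ij}=\pi\), any unit tangent vector will do. Put \(e_{ii}=0\) and \(\theta_{ii}=0\). A configuration is *stationary* when

\[
\sum_{j\ne i}F(\theta_{ij})e_{ij}=0,\qquad i=1,\dots,p. \tag{3}
\]

Fix \(k\), and move every other electron away from \(x_k\) at speed \(\pi-\theta_{ik}\). Adding \(\theta_{ij}\) to its own rate of change gives

\[
X_{ij}^k=\theta_{ij}+(\pi-\theta_{ik})\,e_{ij}^Te_{ik}+(\pi-\theta_{jk})\,e_{ji}^Te_{jk}.
\]

Note that \(X_{ij}^i=X_{ij}^j=\pi\).

**Lemma 1** *At a stationary configuration, for every \(k\),*

\[
\sum_{i<j}F(\theta_{ij})X^k_{ij}=\sum_{i<j}\theta_{ij}F(\theta_{ij}).
\]

*Proof* Take the inner product of (3) with \((\pi-\theta_{ik})e_{ik}\) and sum over \(i\). □

### 2.2 Basic identity

Three electrons form a spherical triangle, possibly degenerate, with sides \(a\le b\le c\) and opposite angles \(A,B,C\). Put

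\[
\alpha=1+\cos A,\qquad\beta=1+\cos B,\qquad\gamma=1+\cos C .
\]

When \(ij\) is the side \(a\) and \(k\) is the opposite vertex, \(X_{ij}^k\) equals

\[
X_a=a+(\pi-c)\cos B+(\pi-b)\cos C .
\]

Define \(X_b\) and \(X_c\) likewise. The *residual* of the triple is

\[
R=F(a)X_a+F(b)X_b+F(c)X_c-\frac\pi2\big[F(c)\alpha+F(c)\beta+F(b)\gamma\big]. \tag{4}
\]

In the bracket, each angle is weighted by \(F\) of its longer adjacent side. The residual is continuous on triples of distinct points, because every ambiguous \(e_{ij}\) is multiplied by zero.

**Remark 1** \(R=0\) for a triple on a great circle. If \(c=a+b<\pi\), then \(X_a=X_b=\gamma=0\), \(X_c=2\pi\) and \(\alpha=\beta=2\). If \(a+b+c=2\pi\) and \(c<\pi\), all six quantities vanish. The case \(c=\pi\) follows by continuity.

For \(0<t<\pi\), let \(N_i(t)\) be the number of indices \(j\ne i\) with \(\theta_{ij}\le t\), and let \(S_i(t)\) be the sum of the corresponding vectors \(e_{ij}\). With \(u=pt/\pi-1\), define

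\[
V_i=\int_0^\pi h''(t)\Big[(N_i-u)^2+\|S_i\|^2-\operatorname{dist}(u,2\mathbb Z)^2\Big]dt. \tag{5}
\]

The integrand vanishes near \(t=0\).

**Lemma 2** *Every stationary configuration satisfies*

\[
E_p^\circ-E=\frac{\pi}{4p}\sum_iV_i+\frac1p\sum_{\rm triples}R. \tag{6}
\]

*Proof* Sum Lemma 1 over \(k\) and use (4):

\[
p\sum_{i<j}\theta_{ij}F(\theta_{ij})=\sum R+2\pi\sum_{i<j}F(\theta_{ij})+\frac\pi2\sum_i\sum_{\substack{j<k\\ j,k\ne i}}F\big(\max(\theta_{ij},\theta_{ik})\big)(1+e_{ij}^Te_{ik}).
\]

We have \(F(\theta)=\int_\theta^\pi h''(t)\,dt\). The sum of \(1+e_{ij}^Te_{ik}\) over the pairs \(j<k\) counted by \(N_i(t)\) is \((N_i^2+\|S_i\|^2)/2-N_i\). Therefore

\[
p\sum_{i<j}\theta_{ij}F(\theta_{ij})=\sum R+\frac\pi4\sum_i\int_0^\pi h''\big(N_i^2+2N_i+\|S_i\|^2\big)dt .
\]

Next, \(h(\theta)+\theta F(\theta)=h(\pi)+\int_\theta^\pi t\,h''(t)\,dt\), so

\[
E+\sum_{i<j}\theta_{ij}F(\theta_{ij})=\binom p2h(\pi)+\frac12\sum_i\int_0^\pi h''\,t\,N_i\,dt .
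\]

Substituting \(t=\pi(u+1)/p\) and combining the two equations, we get

\[
E=\binom p2h(\pi)+\frac\pi{4p}\sum_i\int_0^\pi h''\Big[u^2-(N_i-u)^2-\|S_i\|^2\Big]dt-\frac1p\sum R. \tag{7}
\]

The polygon is stationary by symmetry. It has \(R=0\), \(S_i=0\) and \(N_i=2\lfloor pt/(2\pi)\rfloor\), which is an even integer nearest to \(u\). Subtracting (7) from the same formula for the polygon proves (6). □

## 3 Estimates

### 3.1 Single electrons

The integrand in (5) can be negative, because an odd number of unit vectors can have a short sum. The neighboring even sums make up for this loss.

**Lemma 3** \(V_i\ge0\) *for every configuration and every \(i\).*

*Proof* Let \(G\) be the bracket in (5), as a function of \(u\in(-1,p-1)\). For \(u\le0\) we have \((N_i-u)^2\ge u^2\), so \(G\ge0\).

Divide \([0,p-1]\) into windows \([q-1,q+1]\) with \(q\) odd. If \(p\) is even, the last piece is the half window \([q-1,q]\) with \(q=p-1\).

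Order the other electrons by their distance to \(x_i\), and let \(S^{(m)}\) be the sum of the first \(m\) vectors \(e_{ij}\). Thus \(S_i=S^{(N_i)}\). Fix a window and put

\[
y=u-q,\qquad \eta=\max\big(0,\,1-\|S^{(q)}\|\big)\in[0,1].
\]

Then \(\operatorname{dist}(u,2\mathbb Z)=1-|y|\), and there are three possibilities.

- If \(N_i=q\), then \(G\ge y^2+(1-\eta)^2-(1-|y|)^2=\eta^2-2(\eta-|y|)\).
- If \(N_i=q\pm1\), then \(|N_i-u|\ge1-|y|\) and \(\|S_i\|\ge\eta\), so \(G\ge\eta^2\).
- Otherwise \(G\ge(2-|y|)^2-(1-|y|)^2\ge1\ge\eta^2\).

In all cases \(G\ge g(|y|)\), where \(g(y)=\eta^2-2\max(0,\eta-y)\). On \([0,1]\) the function \(g\) is nondecreasing and has integral zero. By Chebyshev's integral inequality, \(\int_0^1gw\ge0\) for every nondecreasing \(w\).

Let \(t_q=\pi(q+1)/p\). For a full window take \(w(y)=h''(t_q-\pi y/p)+h''(t_q+\pi y/p)\), which is nondecreasing because \(h''\) is convex. For the half window take \(w(y)=h''(\pi-\pi y/p)\), which is nondecreasing because \(h''\) is nonincreasing. Every piece therefore contributes a nonnegative amount to (5). □

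### 3.2 Triples

For a triple, let \(D\) be the volume of the parallelepiped spanned by its three unit vectors, and put

\[
\rho=\max(\sin a,\sin b,\sin c)>0 .
\]

Let \(Y_a=a-c\cos B-b\cos C\), and define \(Y_b,Y_c\) likewise.

**Lemma 4** *If \(D>0\), both \(X_a\) and \(Y_a\) are at least \(D^2/(3a)\). The same holds for the other two sides.*

*Proof* Let \(w\) be the vertex opposite to the side \(a\), or the antipode of that vertex. Its distance to the plane of the side is \(\ell=D/\sin a\ge D/a\). Run along the side at unit speed, and let \(\vartheta\) be the angle to \(w\). Then

\[
\vartheta'^2=1-\ell^2/\sin^2\vartheta,\qquad \vartheta''=(1-\vartheta'^2)\cot\vartheta .
\]

Since \(1-\vartheta\cot\vartheta\ge\vartheta^2/3\) on \((0,\pi)\),

\[
1-(\vartheta^2/2)''=\ell^2\,\frac{1-\vartheta\cot\vartheta}{\sin^2\vartheta}\ge\frac{\ell^2}3 .
\]

The integral of the left-hand side is \(Y_a\) when \(w\) is the vertex and \(X_a\) when \(w\) is its antipode. □

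By continuity, \(F(\theta_{ij})X_{ij}^k\ge0\) in every configuration.

We also need some spherical trigonometry. For \(D>0\), define positive numbers \(\lambda\ge\mu\ge\nu\) and \(\varepsilon\) by

\[
a=\mu+\nu,\qquad b=\lambda+\nu,\qquad c=\lambda+\mu,\qquad \lambda+\mu+\nu+\varepsilon=\pi .
\]

The half-angle formulas read

\[
\alpha=\frac{2\sin\varepsilon\sin\lambda}{\sin b\sin c},\qquad 2-\alpha=\frac{2\sin\mu\sin\nu}{\sin b\sin c}, \tag{8}
\]

and symmetrically for \(\beta\) and \(\gamma\). As \(D=\sin b\sin c\sin A\), they give \(D^2=4\sin\lambda\sin\mu\sin\nu\sin\varepsilon\). With the addition formulas they also give

\[
H:=\alpha+\beta+\gamma-4=-\frac{4\sin\lambda\sin\mu\sin\nu\cos\varepsilon}{\sin a\sin b\sin c},\qquad
\alpha-\beta=\frac{2\sin\varepsilon\sin\nu\sin(\lambda-\mu)}{\sin a\sin b\sin c}. \tag{9}
\]

In particular, \(H\ge0\) when the perimeter is at most \(\pi\). Finally, \(X_a=Y_a+\pi(\cos B+\cos C)\), so

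\[
X_a+X_b+X_c=Y_a+Y_b+Y_c+2\pi(1+H). \tag{10}
\]

The residual of a large triangle can be negative. The next lemma limits how negative it can be.

**Lemma 5** *There are \(\kappa_1,K_1>0\), depending only on \(s\), such that every triple satisfies*

\[
R\ge \kappa_1\frac{D^2}{a^{s+2}}-K_1\frac{D^2}{\rho^3}.
\]

*Proof* By Remark 1 we may assume \(D>0\). Rearrange (4) as

\[
R=\big(F(a)-F(b)\big)X_a+\big(F(b)-F(c)\big)W+F(c)\,T, \tag{11}
\]

where the three coefficients are nonnegative and

\[
\begin{aligned}
W&=X_a+X_b-\tfrac\pi2\gamma&&=Y_a+Y_b+\pi H+\tfrac\pi2\gamma,\\
T&=X_a+X_b+X_c-\tfrac\pi2(\alpha+\beta+\gamma)&&=Y_a+Y_b+Y_c+\tfrac{3\pi}2H .
\end{aligned} \tag{12}
\]

We first show that

\[
R\ge\frac{F(a)D^2}{3a}-K\frac{D^2}{a\rho^2}. \tag{13}
\]

If \(\varepsilon\ge\pi/2\), then \(H\ge0\). By Lemma 4, each of \(X_a,W,T\) is at least \(D^2/(3a)\), and (13) follows from (11).

Now let \(\varepsilon<\pi/2\). Then \(c\ge b\ge\lambda>\pi/6\). We also have \(\mu\le\pi/2\) and \(a\le2\pi/3\). Since \(\pi-b=\mu+\varepsilon\) and \(\pi-c=\nu+\varepsilon\),

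\[
\sin a\asymp a\asymp\mu,\qquad \sin\lambda\asymp\sin b\asymp\rho\asymp\mu+\varepsilon,\qquad \sin c\asymp\nu+\varepsilon,
\]

\[
F(b)\lesssim\mu+\varepsilon,\qquad F(c)\lesssim\nu+\varepsilon,\qquad \frac{D^2}{a\rho^2}\asymp\frac{\nu\varepsilon}{\mu+\varepsilon}.
\]

The first term of (11) is at least \((F(a)-F(b))D^2/(3a)\), and \(F(b)\lesssim1\le\rho^{-2}\). It remains to bound the other two terms below by \(-K\nu\varepsilon/(\mu+\varepsilon)\).

*Case 1: \(\varepsilon\ge\mu\).* By (9), \(|H|\lesssim\nu/\varepsilon\). The right-hand expressions in (12) give \(W,T\ge-K\nu/\varepsilon\). Both coefficients are \(\lesssim\varepsilon\), so both terms are at least \(-K\nu\), as required.

*Case 2: \(\varepsilon<\mu\).* By (8), \(\gamma\lesssim\nu\varepsilon/\mu^2\). Since \(W\ge-\pi\gamma/2\) and its coefficient is \(\lesssim\mu\), the second term is at least \(-K\nu\varepsilon/\mu\).

For the third term, drop \(X_a+X_b\ge0\) from \(T\) and use \(X_c=-2\varepsilon+(\mu+\varepsilon)\alpha+(\lambda+\varepsilon)\beta\). This yields

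\[
-2T\le\varepsilon(4-\alpha-\beta)+\nu(\alpha+\beta)+(\lambda-\mu)(\alpha-\beta)+\pi\gamma .
\]

We have \(\sin(\lambda-\mu)=\sin(2\mu+\nu+\varepsilon)\le4\mu\). Hence (8) and (9) give

\[
4-\alpha-\beta\lesssim\frac{\nu}{\nu+\varepsilon},\qquad \alpha+\beta\lesssim\frac{\varepsilon}{\nu+\varepsilon},\qquad (\alpha-\beta)+\gamma\lesssim\frac{\nu\varepsilon}{\mu(\nu+\varepsilon)} .
\]

Multiplying by \(F(c)\lesssim\nu+\varepsilon\) shows that \(F(c)T\ge-K\nu\varepsilon/\mu\). This proves (13).

To finish, (2) and \(s\ge1\) give \(F(a)/a\gtrsim a^{-s-2}\gtrsim a^{-3}\). For any \(\delta>0\), considering the cases \(a\le\delta\rho\) and \(a>\delta\rho\) gives

\[
\frac1{a\rho^2}\le\frac{\delta^2}{a^3}+\frac1{\delta\rho^3}.
\]

Insert this in (13), with \(\delta\) small in terms of \(s\). □

### 3.3 Clusters

The negative term in Lemma 5 matters most for triples that lie near one line through the origin. Stationarity limits the number of such triples.

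**Lemma 6** *At a stationary configuration, for every \(i\),*

\[
\sum_{\text{triples containing }i}\frac1\rho\ \lesssim\ E\Big(\frac{p^2}{E}\Big)^{s/(s+1)} .
\]

*Proof* Suppose that \(q\) electrons have pairwise angles at most \(t\le\pi/3\). Sum Lemma 1 over these \(q\) choices of \(k\). On the left, keep only the pairs inside the group; the discarded terms are nonnegative.

Each pair contributes at least \(2\pi F(t)\) through \(k\in\{i,j\}\). Each triple contributes at least \(2\pi F(t)\) by (10), which extends to degenerate triples by continuity. The right side is at most \(qsE\) by (2). Since \(\binom q2+\binom q3=q(q^2-1)/6\),

\[
\frac\pi3(q^2-1)F(t)\le sE. \tag{14}
\]

Arrange the numbers \(\sin\theta_{ij}\), \(j\ne i\), as \(r_1\le\dots\le r_{p-1}\). We claim that

\[
r_m\gtrsim(m^2/E)^{1/(s+1)},\qquad m\ge2 .
\]

If \(r_m>1/3\), this follows from \(E\ge2^{-s}\binom p2\). Otherwise \(m+1\) electrons, counting \(x_i\), lie within the angle \(\pi r_m/2\) of \(x_i\) or of \(-x_i\). One of the two caps holds \(q\ge(m+1)/2\) of them, so \(q\ge2\). Now (14) with \(t=\pi r_m\) proves the claim.

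The sum in the lemma is therefore at most

\[
\sum_{m=2}^{p-1}\frac{m-1}{r_m}\lesssim E^{1/(s+1)}p^{2s/(s+1)} .\qquad\square
\]

## 4 The worst stationary point

We measure the distance of a configuration from the great circles by

\[
Z=\min_{\Pi}\sum_{i=1}^p\operatorname{dist}(x_i,\Pi)^2,
\]

where \(\Pi\) runs over the two-dimensional subspaces of \(\mathbb R^n\).

**Theorem 1** *Under A0 there are \(\kappa_0,K_0>0\), depending only on \(s\), such that every stationary point of (TP) with \(E\ge K_0p^2\) satisfies*

\[
E\le E_p^\circ-\kappa_0\frac{EZ}{p}. \tag{15}
\]

*Proof* Lemmas 2, 3 and 5 give

\[
p\,(E_p^\circ-E)\ge\kappa_1\sum_{\rm triples}\frac{D^2}{a^{s+2}}-K_1\sum_{\rm triples}\frac{D^2}{\rho^3}. \tag{16}
\]

Consider the first sum. For a pair with \(\theta_{ij}\le\pi/2\), let \(\Pi_{ij}\) be the plane it spans. Then

\[
\sum_kD_{ijk}^2=\sin^2\theta_{ij}\sum_k\operatorname{dist}(x_k,\Pi_{ij})^2\ge Z\sin^2\theta_{ij}.
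\]

The remaining pairs contribute at most \(p^2\) to \(E\). As \(a\) is the shortest of three sides,

\[
\sum_{\rm triples}\frac{D^2}{a^{s+2}}\ge\frac Z3\sum_{\substack{i<j\\ \theta_{ij}\le\pi/2}}\frac{\sin^2\theta_{ij}}{\theta_{ij}^{s+2}}\gtrsim Z(E-p^2). \tag{17}
\]

For the second sum, let \(\Pi\) attain \(Z\) and put \(z_i=\operatorname{dist}(x_i,\Pi)\). Let \(g_1\ge g_2\ge g_3\) be the eigenvalues of the Gram matrix of \(x_i,x_j,x_k\), so that \(D^2=g_1g_2g_3\).

The product \(g_1g_2\) is at most the sum of the principal \(2\times2\) minors, which is at most \(3\rho^2\). The projections of the three vectors on \(\Pi\) satisfy a linear relation. Testing the Gram matrix with its normalized coefficients gives \(g_3\le z_i^2+z_j^2+z_k^2\). By Lemma 6,

\[
\sum_{\rm triples}\frac{D^2}{\rho^3}\le3\sum_iz_i^2\sum_{\text{triples containing }i}\frac1\rho\lesssim ZE\Big(\frac{p^2}E\Big)^{s/(s+1)}. \tag{18}
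\]

If \(E/p^2\) exceeds a large enough \(K_0\), then (17) and (18) make the right side of (16) at least \(\kappa_0EZ\). □

**Corollary 1** *For each \(s\ge1\) there is \(p_0(s)\) with the following property. If \(p\ge p_0(s)\) and \(n\ge3\), every stationary point of (TP) has \(E\le E_p^\circ\). Equality holds only for a regular polygon on a great circle.*

*Proof* From (1), \(E_p^\circ\gtrsim p^2\log p\). Choose \(p_0\) so that \(E_p^\circ\ge K_0p^2\) for \(p\ge p_0\). If a stationary point has \(E\ge E_p^\circ\), then (15) forces \(E=E_p^\circ\) and \(Z=0\).

The electrons then lie on a great circle, at angles \(0=\phi_1<\dots<\phi_p<2\pi\). The formula for \(h\) defines a strictly convex function on \((0,2\pi)\). Thus \(\sum_{i<j}h(\phi_j-\phi_i)\) is strictly convex in \((\phi_2,\dots,\phi_p)\), and its only stationary point is the regular polygon. □

**Remark 2** The factor \(E/p\) in (15) has the best possible order. Put a regular \((p-2)\)-gon on the equator and one electron at each pole. This configuration is stationary, and \(Z=2\) for \(p\ge6\). Its energy exceeds \(E_{p-2}^\circ\), and a termwise comparison in (1) gives \(E_p^\circ-E_{p-2}^\circ\lesssim E_p^\circ/p\).

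## 5 Consequences for the algorithm

In this section \(n=3\) and \(s=1\). For the Thomson problem, the algorithm of [9] chooses two orthogonal tangent directions \(d_{k1},d_{k2}\) at each electron; we take them of unit length. A trial point replaces one \(x_k\) by the projection of \(x_k\pm\tau d_{kj}\) on the sphere.

The algorithm keeps a nonincreasing reference value \(\varphi\ge E(x)\) and uses a forcing function \(0<\sigma(\tau)=o(\tau)\). In the terminology of [9], \(x\) is a DQMP when all \(4p\) trial values exceed \(\varphi-\sigma(\tau)\). The step \(\tau\) is then reduced. By a *limit of the algorithm* we mean a limit of DQMPs along which \(\tau\to0\). We consider the basic iteration, without the optional restarts and extra random directions.

**Lemma 7** *Every limit of the algorithm is stationary. Conversely, every stationary point is a limit for suitable initial data and directions.*

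*Proof* The energy never exceeds \(\varphi_0\), so the electrons of a limit are distinct. Pass to a subsequence on which the directions converge. Divide the DQMP inequalities by \(\tau\) and use \(\varphi\ge E(x)\). In the limit, the derivatives along all \(\pm d_{kj}\) are nonnegative, so they vanish. This is the argument of [9].

Conversely, let \(x\) be stationary and put \(r_{kj}=\|x_k-x_j\|\). The spherical Hessian of \(E\) with respect to \(x_k\) alone has trace

\[
\sum_{j\ne k}\Big(\frac1{r_{kj}^3}+\frac1{4r_{kj}}\Big)>0 .
\]

Choose \(d_{k1},d_{k2}\) at \(45^\circ\) to an orthonormal basis of eigenvectors. The second derivative along each is half of the trace. All trial values thus exceed \(E(x)\) for every small \(\tau\). Started at \(x\) with \(\varphi_0=E(x)\) and a small \(\tau_0\), the algorithm only reduces \(\tau\). □

**Corollary 2** *Let \(p\ge p_0(1)\). Over all initial data and all choices of the directions \(d_{kj}\), the largest energy of a limit of the algorithm is exactly \(E_p^\circ\), and*

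\[
\frac{E_p^\circ}{\min E}=\frac{\log p}{\pi}+O(1).
\]

*Proof* Combine Corollary 1 and Lemma 7. For the ratio, use \(\min E=p^2/2+O(p^{3/2})\) [5, 12] and the expansion [6]

\[
E_p^\circ=\frac{p^2}{2\pi}\Big(\log\frac{2p}\pi+\gamma_E\Big)+O(1),
\]

where \(\gamma_E\) is Euler's constant. □

Lemma 7 holds for every \(p\), so the polygon is a possible limit at the sizes tested in [9]. Table 1 compares it with the values reported there. We do not claim that these sizes exceed \(p_0(1)\).

**Table 1** Reported runs and the polygon.

| \(p\) | best known, as quoted in [9] | worst run in [9] | \(E_p^\circ\) | \(E_p^\circ\) / best known |
|---|---|---|---|---|
| 32 | 413 | 418.93 | 585.3 | 1.42 |
| 50 | 1055.18 | 1085.54 | 1606.5 | 1.52 |
| 100 | 4448.41 | 4565.75 | 7529.3 | 1.69 |
| 200 | 18439 | 18912.23 | 34530 | 1.87 |

## 6 Final remarks

For \(s\ge1\) and large \(p\), the configuration that is best on the circle is the worst stationary point on every sphere. The 3% observed in [9] therefore cannot follow from first-order stationarity, and neither can any other constant factor. Corollary 2 is a worst-case statement and says nothing about the probability of a bad limit from a random start.

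We have not settled small \(p\), nor computed \(p_0(s)\). Identity (6) and Lemma 3 hold for every \(p\), and their proofs work for every \(s>0\). The only obstacle is that large triangles can have a negative residual. We expect Corollary 1 to be true for all \(p\ge3\) and all \(s>0\). It would also be of interest to identify the second highest stationary value.

## References

1. Allard, W.K., Almgren, F.J.: The structure of stationary one dimensional varifolds with positive density. Invent. Math. 34 (1976)
2. Amore, P., et al.: Exploring the energy landscape of the Thomson problem: local minima and stationary states (2025)
3. Amore, P., Wales, D.J.: Efficient searches for low-energy structures in clusters with thousands of particles: application to the Thomson problem. arXiv:2610.08122 (2026)
4. Bachoc, C., Vallentin, F.: New upper bounds for kissing numbers from semidefinite programming. J. Amer. Math. Soc. 21 (2008)
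5. Borodachov, S.V., Hardin, D.P., Saff, E.B.: Discrete Energy on Rectifiable Sets. Springer (2019)
6. Brauchart, J.S., Hardin, D.P., Saff, E.B.: The Riesz energy of the \(N\)th roots of unity: an asymptotic expansion for large \(N\). Bull. Lond. Math. Soc. 41 (2009)
7. Cohn, H., Woo, J.: Three-point bounds for energy minimization. J. Amer. Math. Soc. 25 (2012)
8. Fejes Tóth, L.: On the sum of distances determined by a pointset. Acta Math. Acad. Sci. Hungar. 7 (1956)
9. García-Palomares, U.M., García-Urrea, I.J., Rodríguez-Hernández, P.S.: Feasible cone algorithm for solving linearly and nonlinearly constrained problems with derivative free optimization and strategies for dealing with multimodal functions. Manuscript
10. Kryvonos, L., Liehr, L., Taylor, M.A.: Energy minimization for eight points on the sphere. arXiv:2609.22077 (2026)
11. Melnikov, M.S.: Analytic capacity: a discrete approach and the curvature of measure. Sb. Math. 186 (1995)
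12. Wagner, G.: On means of distances on the surface of a sphere (lower bounds). Pacific J. Math. 144 (1990)
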